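# Shortening and Constraining the Transformations in Meek's Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Chickering (2002) proved that if a DAG $\mathcal H$ is an independence map of a DAG $\mathcal G$, then edge additions and covered edge reversals transform $\mathcal G$ into $\mathcal H$. If $m$ adjacencies are missing from $\mathcal G$ and $r$ edges point the wrong way, his algorithm makes at most $r+2m$ modifications, and every transformation makes at least $r+m$. We show that this factor of two cannot be improved in polynomial time unless P = NP. For every $\epsilon>0$, it is NP-hard to distinguish pairs that need at most $(1+\epsilon)(r+m)$ modifications from pairs that need at least $(1-\epsilon)(r+2m)$. This holds even if $r\le\epsilon m$ and all degrees are bounded by a constant that depends on $\epsilon$. For $n$ nodes with at most $d$ parents each, we prove that his algorithm makes at most $\min(n/2,d)$ times the optimal number of reversals, and that the factors $n/20$ and (for large $d$) $d/20$ are NP-hard to achieve. Finally, we forbid one edge that occurs in neither DAG. Deciding whether a transformation still exists is then NP-complete, even when $\mathcal G$ is a polytree. In the large-sample limit, one such prohibition can confine the second phase of greedy equivalence search, started from a given state, to nearly complete graphs, and it is NP-hard to recognize when this happens.

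## 1. Introduction

The optimality of greedy equivalence search (GES) rests on a statement about graphs, conjectured by Meek (1997) and proved by Chickering (2002). Whenever a DAG $\mathcal H$ is an independence map of a DAG $\mathcal G$, we can get from $\mathcal G$ to $\mathcal H$ by adding edges and reversing covered edges. Read backward, such a sequence shows the second phase of GES a way to the generative structure.

Chickering's proof is an algorithm with a quantitative guarantee. Suppose that $m$ edges of $\mathcal H$ are absent from $\mathcal G$ and that $r$ more appear in $\mathcal G$ with the opposite orientation. Then the algorithm makes at most $r+2m$ modifications. The obvious lower bound is $r+m$. The difference arises because the algorithm may add an edge in the wrong direction and reverse it later.

In this paper, we determine how much of this waste can be avoided. We prove three results.

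1. **The factor two is optimal.** Unless P = NP, no polynomial-time algorithm finds a sequence within a factor $2-\epsilon$ of the shortest. This holds even for DAGs whose degree is bounded by a constant depending on $\epsilon$. In the hard instances, either almost no added edge needs to be reversed, or almost all of them do.

2. **Chickering's algorithm also nearly minimizes reversals.** If $\mathcal H$ has $n$ nodes with at most $d$ parents each, the algorithm is within a factor $\min(n/2,d)$ of the fewest possible reversals. Unless P = NP, no polynomial-time algorithm improves the dependence on $n$ or on $d$ by more than a constant factor.

3. **The direction of even one edge is hard to control.** It is NP-complete to decide whether some sequence avoids a single specified directed edge. Suppose the second phase of GES starts from a given independence map and must respect one correct forbidden edge. In the large-sample limit, it is NP-hard to tell whether it can reach a sparse generative structure or can reach only nearly complete graphs.

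The closest earlier work concerns the form of these sequences. Kočka, Bouckaert and Studený (2001) show that the additions cannot always be gathered into a single block. Peña (2011) shows how covering and reversing edges, the arc reversal of Shachter (1986), produces the minimal independence map for a given ordering. He also proves that finding a consensus structure is NP-hard, and Matzkevich and Abramson (1993) give earlier hardness results for combining networks. In those hardness results the target structure must be chosen, whereas our target is given. Ito et al. (2023) and Cardinal and Steiner (2023) prove hardness for related shortest-path problems on polytopes, with different moves. Wang, Solus, Yang and Uhler (2017) show that the interventional version of GES is inconsistent. We know of no published lower bound on approximating the shortest sequence, and of no complexity result for sequences that avoid an edge.

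We borrow two devices. Replacing a node by a clique to give it weight is used by (e.g.) Ito et al. (2023). Adding parentless nodes to hold edges in place comes from the study of interventions (e.g., Yang, Katcoff and Uhler, 2018).

Section 2 fixes notation and lists the results we use. Section 3 states our bounds on sequences and analyzes Chickering's algorithm. Section 4 describes the reduction behind all of our hardness results, and Section 5 applies it to GES. Section 6 concludes. The two main lemmas about the reduction are proved in the appendices.

## 2. Background and Notation

Upper-case letters denote nodes, bold-face letters denote sets of nodes, and calligraphic letters denote DAGs. We write $\mathbf{Pa}^{\mathcal G}_X$ for the parents of $X$ in $\mathcal G$, and $\mathcal E(\mathcal G)$ for the equivalence class of $\mathcal G$.

### 2.1 Independence Maps

We write $\mathcal G\le\mathcal H$, and call $\mathcal H$ an *independence map* of $\mathcal G$, if every d-separation in $\mathcal H$ holds in $\mathcal G$. Two DAGs are equivalent exactly when they have the same adjacencies and v-structures (Verma and Pearl, 1991).

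We use two standard facts without comment. The parents of a node d-separate it from its other non-descendants. Any set that contains the Markov blanket of a node (its parents, its children, and their other parents) d-separates it from all nodes outside the set.

The first part of the next lemma is from Pearl (1988). The remaining parts are Proposition 27, Lemma 28 and Lemma 21 of Chickering (2002).

**Lemma 1** *Let $\mathcal K$ and $\mathcal H$ be DAGs over the same nodes.*

1. *Fix a topological ordering of $\mathcal H$. Then $\mathcal K\le\mathcal H$ if and only if, in $\mathcal K$, the set $\mathbf{Pa}^{\mathcal H}_X$ d-separates each node $X$ from each earlier node outside $\mathbf{Pa}^{\mathcal H}_X$.*
2. *If $\mathcal K\le\mathcal H$, then nodes adjacent in $\mathcal K$ are adjacent in $\mathcal H$.*
3. *If $\mathcal K\le\mathcal H$ and two parents of $X$ in $\mathcal K$ are not adjacent in $\mathcal H$, then both are parents of $X$ in $\mathcal H$.*
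4. *Suppose that $X$ and $Y$ are d-connected given $\mathbf C$ in $\mathcal K$, and that $\mathcal K$ has a $\mathbf C$-active path between $Y$ and $Z$ whose edge at $Y$ points away from $Y$. Then $X$ and $Z$ are d-connected given $\mathbf C$ in $\mathcal K$.*

We refer to these parts as Lemma 1.1 through Lemma 1.4.

### 2.2 Chickering Sequences

An edge $X\to Y$ is *covered* if $\mathbf{Pa}_Y=\mathbf{Pa}_X\cup\{X\}$. Reversing a covered edge yields an equivalent DAG. Any two equivalent DAGs are joined by covered reversals that reverse only the edges on which they differ, once each (Chickering, 1995).

Following Solus, Wang and Uhler (2021), we call a sequence of DAGs from $\mathcal G$ to $\mathcal H$ a *Chickering sequence* if each step adds an edge or reverses a covered edge. If $\mathcal K$ precedes $\mathcal K'$ in such a sequence, then $\mathcal G\le\mathcal K\le\mathcal K'\le\mathcal H$.

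Throughout, $n$ is the number of nodes, $m$ is the number of pairs adjacent in $\mathcal H$ but not in $\mathcal G$, and $r$ is the number of edges oriented oppositely in the two DAGs. Every Chickering sequence makes exactly $m$ additions. Let $\rho$ be the smallest number of reversals in such a sequence. The shortest sequence then has length $\ell=m+\rho$, and $\rho\ge r$.

Chickering's algorithm repeats the following call until the current DAG $\mathcal K$ equals $\mathcal H$.

- **Step (a).** For the duration of the call, repeatedly discard any node that is a sink with the same parents in both DAGs.
- **Step (b).** Pick a sink $Y$ of $\mathcal H$. If $Y$ has no child in $\mathcal K$, add a missing edge of $\mathcal H$ into $Y$ and return.
- **Step (c).** Among the descendants of $Y$ in $\mathcal K$, let $D$ be the one that has none of the others as an ancestor in $\mathcal H$. Among the children of $Y$ in $\mathcal K$ that have $D$ as a descendant, pick a child $Z$ that has none of the others as an ancestor in $\mathcal K$.
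- **Step (d).** If $Y\to Z$ is covered, reverse it. Otherwise, if $Y$ has a parent $X$ that $Z$ lacks, add $X\to Z$. Otherwise, add $X\to Y$ for some parent $X\ne Y$ of $Z$ that $Y$ lacks.

**Theorem 2 (Chickering, 2002, Theorem 4 and Lemma 30)** *If $\mathcal K\le\mathcal H$ and $\mathcal K\neq\mathcal H$, then a call returns a DAG $\mathcal K'\le\mathcal H$, however its choices are made. Started from $\mathcal G\le\mathcal H$, the algorithm reaches $\mathcal H$ after at most $r+m$ reversals.*

Each reversal gives an edge its orientation in $\mathcal H$, so the algorithm reverses no edge twice.

### 2.3 Constraint Systems

A *constraint system* $\Phi$ consists of *vertices*, to be given *labels* from $\{1,\dots,q\}$, and $t$ *tests*. A test $e$ involves a non-empty set of vertices, and we write $v\in e$ for its members. It lists *excluded pairs* $\{(v,\lambda),(w,\mu)\}$, where $v,w\in e$ are distinct and $\lambda,\mu$ are labels. A labeling *passes* the test if it contains none of these pairs.

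Every vertex belongs to some test and has an integer *level*. The vertices of any one test have distinct levels. We write $\mathrm{val}(\Phi)$ for the largest number of tests passed by a single labeling.

**Theorem 3** *The following problems are NP-hard.*

1. *(Garey, Johnson and Stockmeyer, 1976) Deciding whether $\mathrm{val}(\Phi)=1$ when $t=1$ and $q=3$.*
2. *(Arora and Safra, 1998; Arora et al., 1998; Raz, 1998; Feige, 1998) For any $\delta>0$ and suitable constants $q$ and $\Delta$, distinguishing $\mathrm{val}(\Phi)=t$ from $\mathrm{val}(\Phi)\le\delta t$ when every test has two vertices and every vertex is in at most $\Delta$ tests.*

The first problem is graph 3-colorability, with a separate level for each vertex. The second is bounded-degree Label Cover, with the two sides of the bipartite graph as levels. If one side has fewer labels, we pad it with labels that every test excludes.

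## 3. The Length of a Chickering Sequence

We begin by observing that the bound $r+2m$ is attained.

**Proposition 4** *For all $r\ge1$ and $m\ge0$, some pair $\mathcal G\le\mathcal H$ with these parameters has $\ell=r+2m$.*

**Proof:** Let $\mathcal G$ be the complete DAG with ordering $A_1,\dots,A_m,L$, together with a node $B$ and the edge $L\to B$. Let $\mathcal H$ be the complete DAG with ordering $B,A_1,\dots,A_m,L$.

If the edge between $A_i$ and $B$ is added as $A_i\to B$, it must be reversed later. If it is added as $B\to A_i$, then just before the addition the parents of $A_i$ d-separate $A_i$ from $B$, and they do so in $\mathcal G$ as well. They therefore include $L$, so $A_i\to L$ has been reversed. The edge $L\to B$ must also be reversed, and thus $\rho\ge m+1$. For $r>1$, add $r-1$ isolated edges with opposite orientations in the two DAGs. □

A worst-case example does not rule out an algorithm that finds short sequences whenever they exist. We next show how well Chickering's algorithm does by that standard.

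**Theorem 5** *Let $\mathcal G\le\mathcal H$, where $n\ge2$ and each node of $\mathcal H$ has at most $d\ge1$ parents. Let $\kappa=\min(n/2,d)$. However its choices are made, Chickering's algorithm makes at most $\kappa\rho$ reversals and at most $(2-1/\kappa)\ell$ modifications.*

**Proof:** Fix a sequence with $\rho$ reversals. Join two nodes if the sequence ever reverses the edge between them, and let $\mathbf C_1,\dots,\mathbf C_k$ be the resulting connected components. Then $\sum_j(|\mathbf C_j|-1)\le\rho$.

For any DAG $\mathcal K$, let $\mathcal K^+$ be the result of adding parentless nodes $I_1,\dots,I_k$, with an edge from $I_j$ to every node of $\mathbf C_j$. An edge of $\mathcal K$ is covered in $\mathcal K^+$ exactly when it is covered in $\mathcal K$ and lies within a component. The fixed sequence therefore transforms $\mathcal G^+$ into $\mathcal H^+$, and so $\mathcal G^+\le\mathcal H^+$.

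We show by induction that every DAG $\mathcal K$ produced by the algorithm satisfies $\mathcal K^+\le\mathcal H^+$, and that every reversal lies within a component. Consider a call on $(\mathcal K,\mathcal H)$, and imitate it on $(\mathcal K^+,\mathcal H^+)$. Step (a) discards the same original nodes, and it discards $I_j$ only after all of $\mathbf C_j$. Steps (b) and (c) can make the same choices, because the new nodes change no ancestral relation among the original ones.

Suppose that Step (c) selects $Y\in\mathbf C_j$ and $Z\notin\mathbf C_j$. Then the imitating call may add $I_j\to Z$ in Step (d). By Theorem 2 and Lemma 1.2, this edge would be an adjacency of $\mathcal H^+$, which it is not. Thus $Y$ and $Z$ share a component, and Step (d) can act identically in the two calls. In every case both calls make the same modification, and Theorem 2 completes the induction.

The algorithm reverses each edge at most once, and $\mathcal H$ has at most $\kappa(|\mathbf C_j|-1)$ edges within $\mathbf C_j$. Its number of reversals $R$ is therefore at most $\kappa\rho$. Because also $R\le r+m\le\ell$, we have
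$$m+R=\ell+R-\rho\le\ell+(1-1/\kappa)R\le(2-1/\kappa)\ell.\qquad\square$$

The next two theorems show that these guarantees are essentially the best available in polynomial time. The *degree* of a node is the number of nodes adjacent to it.

**Theorem 6** *For every $\epsilon\in(0,1)$ there is a $d_0$ such that the following problems are NP-hard for every fixed $d\ge d_0$, even for pairs $\mathcal G\le\mathcal H$ with maximum degree at most $d$ and with $r\le\epsilon m$:*

1. *Distinguishing $\ell\le(1+\epsilon)(r+m)$ from $\ell\ge(1-\epsilon)(r+2m)$*
2. *Approximating $\ell$ within a factor $2-\epsilon$*
3. *Approximating $\rho$ within a factor $d/20$*

Without a degree bound, Theorem 5 gives the factors $2-2/n$ for $\ell$ and $n/2$ for $\rho$. Here we nearly match even the lower-order term.

**Theorem 7** *Fix $\epsilon\in(0,1]$. For pairs $\mathcal G\le\mathcal H$ with $n$ sufficiently large, it is NP-hard to approximate $\ell$ within a factor $2-n^{\epsilon-1}$, and it is NP-hard to approximate $\rho$ within a factor $n/20$.*

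## 4. The Reduction

In this section, we build a pair $\mathcal G\le\mathcal H$ from a constraint system $\Phi$ and two positive integers $N$ and $M$. We then explain why the construction works and derive Theorems 6 and 7.

### 4.1 The Two DAGs

The nodes form a *core* and one *amplifier* for each test.

**The core of $\mathcal G$.** There is a node $U_e$ for each test $e$ and a node $W_v$ for each vertex $v$. For each $e$ and each $v\in e$, there are two directed paths
$$Z_{ev}\to Q^1_{ev}\to T^1_{ev}\to Q^2_{ev}\to T^2_{ev}\to\cdots\to Q^q_{ev}\to T^q_{ev}\to U_e,$$
$$Z'_{ev}\to Y_{ev}\to U_e,$$
and an edge $Y_{ev}\to W_v$.

We call the nodes $Z_{ev}$ and $Z'_{ev}$ *sources*, and the nodes $Q^\lambda_{ev}$ *label nodes*. For each test $e$ we define three sets:

- The *frame* $\mathbf F_e$ consists of $U_e$ and the sources and $T$-nodes of $e$.
- The set $\mathbf P_e$ consists of the label nodes and $Y$-nodes of $e$.
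- The set $\mathbf V_e$ is $\mathbf F_e\cup\mathbf P_e$.

For each vertex $v$ we put
$$\mathbf N_v=\{W_v\}\cup\bigcup_{e\ni v}\mathbf V_e .$$

Two label nodes *clash* in either of two cases:

- They are $Q^\lambda_{ev}$ and $Q^\mu_{e'v}$ with $\lambda\ne\mu$, where possibly $e=e'$.
- They are $Q^\lambda_{ev}$ and $Q^\mu_{ew}$, where test $e$ excludes $\{(v,\lambda),(w,\mu)\}$.

**The amplifiers of $\mathcal G$.** The amplifier of test $e$ consists of ordered sets $\mathbf A_e$ and $\mathbf B_e$ of $N$ nodes each, and an ordered set $\mathbf L_e$ of $M$ *links*. Each of $\mathbf A_e$ and $\mathbf B_e$ is completely connected according to its ordering. There are no edges within $\mathbf L_e$. All edges indicated by
$$U_e\to\mathbf A_e\to\mathbf L_e\to\mathbf B_e$$
are present.

**The DAG $\mathcal H$.** Order the nodes in three stages.

1. List the frames one after another, with the sources first in each.
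2. Take the vertices in order of non-decreasing level. For each $v$, list its *group*: first $W_v$, then all nodes $Q^\lambda_{ev}$ with $e\ni v$, then all nodes $Y_{ev}$ with $e\ni v$.
3. For each test $e$, list $\mathbf B_e$, then $\mathbf A_e$, then $\mathbf L_e$.

The parents in $\mathcal H$ are as follows.

- A source has no parents. The parents of any other node of $\mathbf F_e$ are all earlier nodes of $\mathbf F_e$.
- The parents of a node in the group of $v$ are all earlier nodes of $\mathbf N_v$ with which it does not clash.
- The parents of a node in the amplifier of $e$ are $\mathbf P_e$, all earlier nodes of that amplifier, and, unless the node is a link, $U_e$.

We write $\mathcal G_0$ and $\mathcal H_0$ for the subgraphs induced by the core, and $h$ for the number of edges in $\mathcal H_0$. If $M=1$ and $s=\max_e|\mathbf V_e|$, then counting edges gives
$$N^2t\le m\le N^2t+h+s(2N+1)t,\qquad r\le h+Nt. \tag{1}$$

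### 4.2 Two Properties of the Construction

For large $N$, almost all of the missing edges join $\mathbf A_e$ to $\mathbf B_e$, and $\mathcal H$ directs them out of $\mathbf B_e$. To add one of them in that direction, we must first make the links parents of a node $A\in\mathbf A_e$. Because the links are not adjacent to $U_e$ in $\mathcal H$, this in turn requires $A$ to be a parent of $U_e$.

At that moment $U_e$ can have no parent in its frame. Its parents must still separate it from the sources, so they include one label node for each vertex of the test. These nodes cannot clash, which means that their labels pass the test. The nodes $W_v$ force different tests to use the same labels, even when the tests are handled at different times.

The following two lemmas make this precise. They are proved in Appendix A and Appendix B, respectively.

**Lemma 8** *We always have $\mathcal G\le\mathcal H$. If $\mathrm{val}(\Phi)=t$, then some Chickering sequence from $\mathcal G$ to $\mathcal H$ makes at most $3N(M+1)t+2h$ reversals and never contains an edge directed from $\mathbf A_e$ to $\mathbf B_e$ for any $e$.*

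**Lemma 9** *In every Chickering sequence from $\mathcal G$ to $\mathcal H$, there are at least $t-\mathrm{val}(\Phi)$ tests $e$ for which all $N^2$ edges between $\mathbf A_e$ and $\mathbf B_e$ are added in the direction from $\mathbf A_e$ to $\mathbf B_e$. Consequently $\rho\ge(t-\mathrm{val}(\Phi))N^2$.*

### 4.3 Proofs of the Lower Bounds

**Proof of Theorem 6:** Use the second problem of Theorem 3 with $\delta=\epsilon/4$. Then $s=4q+7$. Take $M=1$ and $N=\lfloor d/2\rfloor-\Delta s-1$.

If test $e$ has vertices $v$ and $w$, the core neighbors of a node in $\mathbf V_e$ lie in $\mathbf N_v\cup\mathbf N_w$. The neighbors of $W_v$ lie in $\mathbf N_v$. A core node thus has at most $2\Delta s$ neighbors in the core and at most $2N+1$ outside it. An amplifier node has at most $2N+s$ neighbors. All degrees are therefore at most $d$.

In what follows, the implied constants depend only on $\epsilon$. The core has at most $(s+2)t$ nodes, so $h=O(t)$. By Equation 1, $m=(1+O(1/N))N^2t$ and $r=O(m/N)$. Lemmas 8 and 9 give
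$$\begin{aligned}
\mathrm{val}(\Phi)=t&\ \Longrightarrow\ \rho\le(6N+O(1))t, &&\ell\le(1+O(1/N))\,m,\\
\mathrm{val}(\Phi)\le\delta t&\ \Longrightarrow\ \rho\ge(1-\delta)N^2t, &&\ell\ge(2-\delta-O(1/N))\,m.
\end{aligned}$$
For large $d$, the bounds on $\ell$ prove the first two claims. The bounds on $\rho$ have ratio $(1-\delta)d/12-O(1)$. This exceeds $d/20$ for large $d$ because $\delta<1/4$. □

**Proof of Theorem 7:** Use the first problem of Theorem 3, with $p\ge2$ vertices. The core has $c=10p+1\ge21$ nodes. Take $M=1$ and $N=c^{\lceil2/\epsilon\rceil}$. Then
$$n=c+2N+1\le\tfrac52N,\qquad 2h\le c^2\le N,\qquad m\le N^2+3cN.$$
If the test can be passed, then $\rho\le7N$. Otherwise $\rho\ge N^2$. Because $(n/20)\cdot7N<N^2$, an approximation of $\rho$ within $n/20$ distinguishes the two cases.

Now let $\eta=n^{\epsilon-1}$. Then $\eta N\ge\frac25N^\epsilon\ge\frac25c^2>3c+14$, and hence
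$$(2-\eta)(m+7N)\le m+(1-\eta)N^2+(3c+14)N<m+N^2.$$
An approximation of $\ell$ within $2-\eta$ therefore also distinguishes the two cases. □

## 5. Greedy Search With a Forbidden Edge

Background knowledge often takes the form of a *forbidden edge*, which states that one variable is not a direct cause of another. We first ask whether Theorem 2 survives one such statement.

**Theorem 10** *Given $\mathcal G\le\mathcal H$ and a directed edge that occurs in neither DAG, it is NP-complete to decide whether some Chickering sequence from $\mathcal G$ to $\mathcal H$ avoids that edge. This holds even if $\mathcal G$ is a polytree.*

**Proof:** Suppose that such a sequence exists. Between consecutive additions, we may reverse only the edges on which the two equivalent DAGs differ, once each. The result still avoids the edge and has polynomial length, so the problem is in NP.

For hardness, use the first problem of Theorem 3 with $N=M=1$. With a single test, $\mathcal G$ is a polytree. Write $\mathbf A_e=\{A\}$ and $\mathbf B_e=\{B\}$, and forbid $A\to B$. By Lemmas 8 and 9, this edge can be avoided exactly when the test can be passed. □

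We now turn to GES. A *route* is a sequence of equivalence classes that starts at $\mathcal E(\mathcal H)$ and satisfies two conditions. Each later class results from deleting one edge from a member of the previous class, and every class is an independence map of $\mathcal G$.

Suppose that $\mathcal G$ is a perfect map of the generative distribution, and that the scoring criterion is consistent in the sense of Chickering (2002, Definition 5). In the large-sample limit, a move from an independence map of $\mathcal G$ then increases the score exactly when it is a deletion that yields another independence map. The routes are therefore exactly the score-increasing runs from $\mathcal E(\mathcal H)$, whether or not additions are allowed. Without background knowledge, every maximal route ends at $\mathcal E(\mathcal G)$.

Following Meek (1995), we regard a class as consistent with a forbidden edge if some member lacks that edge. We call a route *permitted* if all of its classes are consistent with the forbidden edge.

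**Theorem 11** *Fix $\epsilon\in(0,1)$. Suppose we are given $\mathcal G\le\mathcal H$, where $\mathcal G$ has fewer than $2n$ edges, and one forbidden edge that occurs in neither DAG. It is NP-hard to distinguish the following cases:*

1. *Some permitted route ends at $\mathcal E(\mathcal G)$*
2. *Every class on every permitted route has at least $(1-\epsilon)\binom n2$ edges*

**Proof:** Use the first problem of Theorem 3, and let $c$ be the size of the core. Take $N=1$ and $M=\lceil2(c+2)/\epsilon\rceil$. Then $n=c+2+M$, the DAG $\mathcal G$ has $c+2M<2n$ edges, and $\binom M2\ge(1-\epsilon)\binom n2$. Write $U$ for $U_e$, and forbid $A\to B$ as before.

If the test can be passed, the sequence of Lemma 8, read backward, gives a permitted route to $\mathcal E(\mathcal G)$.

Suppose instead that the test cannot be passed. Every member $\mathcal K$ of a class on a route satisfies $\mathcal G\le\mathcal K\le\mathcal H$. By Lemmas 14 and 15 in Appendix B, every such $\mathcal K$ contains $U\to A$, and it contains $A\to L$ for every link $L$.

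We claim that no permitted route removes the adjacency between $A$ and $B$. Suppose that deleting this edge from $\mathcal K'$ gives $\mathcal K$. By Lemma 14, $B$ is a descendant of $A$ in $\mathcal K$, so the deleted edge was $A\to B$. The parents of $B$ in $\mathcal K$ d-separate $B$ from $A$ in $\mathcal K$, and hence in $\mathcal G$. They therefore include every link.

If $U$ and $B$ were adjacent in $\mathcal K$, acyclicity would make $U$ a parent of $B$ as well. This contradicts Lemma 1.3, because in $\mathcal H$ a link is neither adjacent to $U$ nor a parent of $B$. Thus $\mathcal K'$ contains $U\to A\to B$, with $U$ and $B$ not adjacent. Every DAG equivalent to $\mathcal K'$ contains $U\to A$ and has no v-structure on this triple, so it contains $A\to B$. The route is therefore not permitted, which proves the claim.

It follows that every class on a permitted route has a member $\mathcal K$ that contains $B\to A$. Every link is a child of $A$ in $\mathcal K$, and so by acyclicity it is also a child of $B$. But all links are parents of $B$ in $\mathcal G$. By Lemma 1.3, applied to $\mathcal G\le\mathcal K$, every two links are adjacent in $\mathcal K$. Hence the class has at least $\binom M2$ edges. □

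Any graph that is not 3-colorable gives an explicit instance of the second case, with no complexity assumption. The theorem concerns the second phase started from the given class $\mathcal E(\mathcal H)$. We do not claim that the first phase of GES reaches this particular class.

## 6. Conclusion

We showed that the bound $r+2m$ in Chickering's proof of Meek's conjecture is attained, and that, unless P = NP, no efficient algorithm can guarantee a constant factor better than two, even for bounded degree. His algorithm is also within a constant factor of the best polynomial-time guarantee for the number of reversals, as a function of either $n$ or $d$. The same construction shows that the conjecture does not survive a single forbidden edge, and that recognizing the failures is NP-hard.

Two questions remain. For bounded degree, Theorem 5 gives the factor $2-1/d$, while Theorem 6 shows only that the best factor tends to two as $d$ grows. It would be interesting to find the exact rate. Also, our DAGs $\mathcal H$ are not minimal independence maps of $\mathcal G$, and we have not determined whether the factor two remains optimal under that restriction.

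## Appendix A: Proof of Lemma 8

We first give a sufficient condition for $\mathcal H_0$ to be an independence map of a DAG over the core.

**Lemma 12** *Let $\mathcal K$ be a DAG over the core with the following properties:*

1. *Each $W_v$ has parents $\{Y_{ev}:e\ni v\}$ and no children, and every other edge lies within a single set $\mathbf V_e$*
2. *The sources have no parents*
3. *Of any two clashing label nodes, at least one has its Markov blanket inside its own frame*

*Then $\mathcal K\le\mathcal H_0$.*

**Proof:** We apply Lemma 1.1. Let $X$ be a core node, let $\mathbf C=\mathbf{Pa}^{\mathcal H_0}_X$, and let $X'\notin\mathbf C$ be an earlier node. There are four cases.

*Case 1: $X$ and $X'$ are in the same frame.* Then both are sources and $\mathbf C=\emptyset$. Two parentless nodes are d-separated by the empty set.

*Case 2: $X\in\mathbf F_e$ and $X'$ is in another frame.* Every path between them leaves $\mathbf V_e$ through some $W_v$. This node is a childless collider outside $\mathbf C$, so it blocks the path.

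*Case 3: $X$ is in the group of $v$, and $X'\notin\mathbf N_v$.* Every path between them uses an edge with exactly one end in $\mathbf N_v$. Such an edge has the form $Y_{ew}\to W_w$, with $v,w\in e$ and $w\ne v$. The vertices $v$ and $w$ have different levels.

If $w$ has the lower level, then $Y_{ew}\in\mathbf C$. It is a non-collider on the path, so it blocks the path. If $w$ has the higher level, then $W_w$ comes after $X$, so it is neither $X'$ nor in $\mathbf C$. It is a childless collider, and again the path is blocked.

*Case 4: $X$ is in the group of $v$, and $X'\in\mathbf N_v$.* Then $X$ and $X'$ clash, and $\mathbf C$ contains the frames of both. By the third property, $\mathbf C$ contains the Markov blanket of one of them. □

Next we construct a core in which every $U_e$ has only parents from $\mathbf P_e$.

**Lemma 13** *If $\mathrm{val}(\Phi)=t$, there is a DAG $\mathcal K_0$ with $\mathcal G_0\le\mathcal K_0\le\mathcal H_0$ in which each $U_e$ has a parent set $\mathbf S_e\subseteq\mathbf P_e$.*

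**Proof:** Let $\alpha$ be a labeling that passes all tests. Define
$$\begin{aligned}
\mathbf S_e&=\{Q^{\alpha(v)}_{ev},\,Y_{ev}:v\in e\},\\
\mathbf R_e&=\{U_e\}\cup\{T^\lambda_{ev}:v\in e,\ \lambda\ge\alpha(v)\},\\
\mathbf O_e&=\{Q^\lambda_{ev}:v\in e,\ \lambda>\alpha(v)\}.
\end{aligned}$$
Order each $\mathbf R_e$ with $U_e$ first. The parents in $\mathcal K_0$ are as follows.

- A node of $\mathbf R_e$ has as parents $\mathbf S_e$ and all earlier nodes of $\mathbf R_e$.
- A node $Q^\lambda_{ev}\in\mathbf O_e$ has parents $T^{\lambda-1}_{ev}$ and $T^\lambda_{ev}$.
- Every other node is *unchanged* and keeps its parents from $\mathcal G_0$.

The parents of an unchanged node are unchanged. We therefore obtain a topological ordering of $\mathcal K_0$ by listing the unchanged nodes in a topological ordering of $\mathcal G_0$, then the sets $\mathbf R_e$, and then the sets $\mathbf O_e$.

We check $\mathcal G_0\le\mathcal K_0$ with Lemma 1.1. For an unchanged node, the required separations are Markov conditions of $\mathcal G_0$. For a node of $\mathbf R_e$, all earlier non-parents lie outside $\mathbf R_e\cup\mathbf O_e\cup\mathbf S_e$. In $\mathcal G_0$, every edge with exactly one end in $\mathbf R_e\cup\mathbf O_e$ points out of a node of $\mathbf S_e$, and that node blocks the path. For a node of $\mathbf O_e$, its parents in $\mathcal K_0$ are its Markov blanket in $\mathcal G_0$.

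To see that $\mathcal K_0\le\mathcal H_0$, we apply Lemma 12. Its first two properties clearly hold. In $\mathcal K_0$, the Markov blanket of $Q^\lambda_{ev}$ with $\lambda\ne\alpha(v)$ consists of its two neighbors on its path, and both are in $\mathbf F_e$. No two of the remaining label nodes clash, because $\alpha$ passes every test. □

**Proof of Lemma 8:** We first show that $\mathcal G\le\mathcal H$, using Lemma 1.1. The DAG $\mathcal G_0$ has the three properties of Lemma 12, so $\mathcal G_0\le\mathcal H_0$. No amplifier node is an ancestor of a core node in $\mathcal G$, so the conditions for core nodes hold in $\mathcal G$.

For a node in the amplifier of $e$, all earlier non-parents lie outside that amplifier. A path in $\mathcal G$ that leaves the amplifier has $U_e$ as a non-collider, unless it ends there. This settles the nodes of $\mathbf A_e\cup\mathbf B_e$, which have $U_e$ as a parent in $\mathcal H$. A path from a link must leave $\mathbf L_e\cup\mathbf B_e$ through a non-collider in $\mathbf A_e$, and this node is a parent of the link in $\mathcal H$. Thus $\mathcal G\le\mathcal H$.

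Now suppose that $\mathrm{val}(\Phi)=t$. We build the sequence in three stages.

*First stage.* Transform $\mathcal G_0$ into the DAG $\mathcal K_0$ of Lemma 13. By Theorem 2, this takes at most $h$ reversals. No core node has a parent outside the core, so the modifications are valid in the full graph.

*Second stage.* Treat each test $e$ in turn. Add edges from $\mathbf S_e$ to all nodes of its amplifier, and completely connect $\mathbf L_e$ according to its ordering. Let $\mathbf X_e$ consist of $U_e$ and the amplifier. Every node of $\mathbf X_e$ now has exactly $\mathbf S_e$ as its parents outside $\mathbf X_e$, and no node of $\mathbf S_e$ is a descendant of $\mathbf X_e$. Thus a modification within $\mathbf X_e$ is valid whenever it is valid in the subgraph induced by $\mathbf X_e$.

Suppose that a set is completely connected and all of its members have the same parents outside it. Then the edge between any two consecutive members is covered. We can therefore *exchange* two consecutive blocks of sizes $x$ and $y$ with $xy$ covered reversals. We proceed as follows.

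1. In the complete set $(U_e,\mathbf A_e)$, exchange $U_e$ with $\mathbf A_e$. This takes $N$ reversals.
2. In the complete set $(\mathbf A_e,\mathbf L_e)$, exchange $\mathbf A_e$ with $\mathbf L_e$. This takes $NM$ reversals.
3. Add all edges from $\mathbf B_e$ to $\mathbf A_e$. They agree with the topological ordering $\mathbf L_e,\mathbf B_e,\mathbf A_e,U_e$.
4. In the complete set $(\mathbf L_e,\mathbf B_e,\mathbf A_e)$, move $\mathbf L_e$ to the end. This takes $2NM$ reversals.
5. Add all edges from $\mathbf B_e$ to $U_e$. In the complete set $(\mathbf B_e,\mathbf A_e,U_e)$, move $U_e$ to the front. This takes $2N$ reversals.

At each exchange, the complete set has no other parents in $\mathbf X_e$, so all reversals are covered. The total is $3N(M+1)$. Afterward $U_e$ again has parent set $\mathbf S_e$, and every edge that touches the amplifier is an edge of $\mathcal H$.

*Third stage.* The core is again $\mathcal K_0$ and has no outside parents. Transform it into $\mathcal H_0$ with at most $h$ reversals. The result is a subgraph of $\mathcal H$, and we add the remaining edges.

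The edges between $\mathbf A_e$ and $\mathbf B_e$ are added out of $\mathbf B_e$ and are never reversed. □

## Appendix B: Proof of Lemma 9

Throughout this appendix, $\mathcal K$ and $\mathcal K'$ are DAGs that lie between $\mathcal G$ and $\mathcal H$ in the order $\le$. By Lemma 1.2, they contain every adjacency of $\mathcal G$. We call test $e$ *open* in $\mathcal K$ if some node of $\mathbf A_e$ is a parent of $U_e$, and *closed* otherwise.

**Lemma 14** *Suppose that $e$ is closed in $\mathcal K$, and let $A\in\mathbf A_e$, $B\in\mathbf B_e$ and $L\in\mathbf L_e$. Then $\mathcal K$ contains $U_e\to A\to L$. If $A$ and $B$ are not adjacent in $\mathcal K$, then $B$ is a descendant of $A$.*

**Proof:** The edge $U_e\to A$ is present because $e$ is closed. In $\mathcal H$, the link $L$ is neither adjacent to $U_e$ nor a parent of $A$. By Lemma 1.3, $L$ is not a parent of $A$ in $\mathcal K$, so $\mathcal K$ contains $A\to L$.

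Suppose that $B$ is neither adjacent to $A$ nor a descendant of $A$. Then $\mathbf{Pa}^{\mathcal K}_A$ d-separates $A$ from $B$ in $\mathcal K$, and hence in $\mathcal G$. But this set does not block the path $A\to L\to B$ of $\mathcal G$. □

**Lemma 15** *Suppose that $e$ is open in $\mathcal K$. Then for each $v\in e$, the parents of $U_e$ in $\mathcal K$ include $Y_{ev}$ and exactly one label node $Q^{\lambda}_{ev}$. The labels selected in this way pass test $e$.*

**Proof:** Let $A\in\mathbf A_e$ be a parent of $U_e$ in $\mathcal K$. In $\mathcal H$, the node $A$ is not a parent of $U_e$ and is not adjacent to any other node of $\mathbf F_e$. By Lemma 1.3, $U_e$ has no parent from $\mathbf F_e$ in $\mathcal K$.

Next we show that no source $Z$ of $e$ is a descendant of $U_e$ in $\mathcal K$. Let $Z^*$ be another source of $e$. It is an ancestor of $U_e$ in $\mathcal G$, so it is d-connected to $U_e$ given $\emptyset$ in $\mathcal G$, and hence in $\mathcal K$. If $\mathcal K$ had a directed path from $U_e$ to $Z$, then by Lemma 1.4, $Z^*$ and $Z$ would be d-connected given $\emptyset$ in $\mathcal K$, and hence in $\mathcal H$. This is impossible, because both are parentless in $\mathcal H$.

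It follows that $\mathbf{Pa}^{\mathcal K}_{U_e}$ d-separates $U_e$ from each source of $e$ in $\mathcal K$, and hence in $\mathcal G$. This set must therefore contain an interior node of each of the paths from $Z_{ev}$ and $Z'_{ev}$ to $U_e$. It contains no frame node of $e$, so it contains $Y_{ev}$ and some $Q^\lambda_{ev}$.

Finally, in $\mathcal H$ clashing label nodes are not adjacent and are not parents of $U_e$. By Lemma 1.3, no two parents of $U_e$ in $\mathcal K$ clash. Thus each vertex receives exactly one label, and these labels contain no excluded pair. □

The last lemma shows that a label, once used, cannot be changed later in the sequence.

**Lemma 16** *Suppose that $\mathcal K\le\mathcal K'$, that $e$ is open in $\mathcal K$, and that a different test $e'$ is open in $\mathcal K'$. Then $e$ and $e'$ select the same label for every vertex that they share.*

**Proof:** Suppose that they select label nodes $Q=Q^\lambda_{ev}$ and $Q'=Q^\mu_{e'v}$ with $\lambda\ne\mu$. Write $Y=Y_{ev}$ and $Y'=Y_{e'v}$. Let $\mathbf C$ be the parent set in $\mathcal H$ of the later of $Q$ and $Q'$.

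Because $Q$ and $Q'$ clash, $\mathbf C$ d-separates them in $\mathcal H$. By construction, $\mathbf C$ contains $U_e$, $U_{e'}$ and $W_v$, and it contains none of $Q$, $Q'$, $Y$ and $Y'$. All d-connections below are given $\mathbf C$.

The path $Y'\to W_v\leftarrow Y$ is active in $\mathcal G$, so $Y'$ and $Y$ are d-connected in $\mathcal K$. By Lemma 15, $\mathcal K$ contains the active path $Y\to U_e\leftarrow Q$. By Lemma 1.4, $Y'$ and $Q$ are d-connected in $\mathcal K$, and hence in $\mathcal K'$.

Again by Lemma 15, $\mathcal K'$ contains the active path $Y'\to U_{e'}\leftarrow Q'$. By Lemma 1.4, $Q$ and $Q'$ are d-connected in $\mathcal K'$, and hence in $\mathcal H$. This is a contradiction. □

**Proof of Lemma 9:** Fix a Chickering sequence. For each test that is ever open, choose one DAG of the sequence in which it is open. Any two of the chosen DAGs are comparable under $\le$. By Lemmas 15 and 16, the selected labels extend to a single labeling that passes all of these tests. Hence at least $t-\mathrm{val}(\Phi)$ tests are closed throughout the sequence.

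Let $e$ be such a test, and let $A\in\mathbf A_e$ and $B\in\mathbf B_e$. These nodes are adjacent in $\mathcal H$ but not in $\mathcal G$, so at some step an edge is added between them. By Lemma 14, $B$ is a descendant of $A$ just before that step, and so the edge is added as $A\to B$. Because $\mathcal H$ contains $B\to A$, it must be reversed later. □
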